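# How Fast Can the Grenander Estimator Converge for a Mixing Process?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data, the Grenander estimator has error of order $n^{-1/3}$ at a point where the density has a negative derivative. We determine how much dependence can reduce this error, for stationary processes whose bivariate densities are uniformly bounded near the point and whose $\beta$-mixing coefficients decay at some polynomial rate, however slow. If the strong mixing coefficients are $O(k^{-a})$, then for every such process the error is at least of order $n^{-\gamma(a)}$, where $\gamma(a)=\max\{1/3,(a+2)/(4a+4)\}$. For each $a>0$ some process attains this order. Under summable strong mixing, the same class permits every exponent between $1/3$ and $3/8$, but not $3/8$ itself. The examples show that the cube root limit theorem of Jeng and Mykland (2008) fails under its stated hypotheses. The lower bound rests on a Sperner-type inequality for mixing sequences.

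Keywords: Grenander estimator, Stationary process, Mixing, Superefficiency, Anti-concentration.

## 1 Introduction

Asset returns are serially dependent, and their histograms usually fall away on both sides of a single peak. For this reason Jeng and Mykland (2008) proposed to estimate their density by the method of Grenander (1956), which needs no bandwidth. Their Theorem 2 concerns a time reversible stationary process with a decreasing density and summable strong mixing coefficients. It states that the estimator keeps the rate $n^{-1/3}$ and the limit law found by Prakasa Rao (1969) for independent data, and they describe this rate as efficient.

Cube root limits are known under stronger conditions. Anevski and Hössjer (2006) treat $\phi$-mixing sequences, and also obtain Gaussian limits under long range dependence. Anevski (2026) carries their approach over to deconvolution. Seo and Otsu (2018) develop cube root asymptotics under exponential $\beta$-mixing. These results leave open whether a mixing process can be *more* favorable to the estimator than an independent sample. A minimax bound cannot decide this, since it concerns the worst process in a class. What is needed is a bound that holds for each process.

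We prove such a bound and construct processes that attain it. We assume that the bivariate densities are uniformly bounded near the point of estimation, and that the $\beta$-mixing coefficients have some polynomial decay. The best exponent is then decided by the strong mixing coefficients. When these are $O(k^{-a})$, it equals

$$\gamma(a)=\max\Big\{\frac13,\ \frac{a+2}{4a+4}\Big\}.\tag{1.1}$$

Thus the cube root rate can be beaten exactly when $a<2$. Under the mixing condition of Jeng and Mykland the limit of improvement is $n^{-3/8}$. We also show, when our assumptions hold on an interval where the density has a continuous negative derivative, that improvement is confined to a set of Hausdorff dimension zero. We know of no earlier determination of the best rate under mixing.

Several ingredients have a history. The estimator is known to converge faster where the density is flat (Carolan and Dykstra, 1999; Cator, 2011). Our examples make a strictly decreasing density look flat in a typical sample. They use rare long sojourns, a familiar source of counterexamples under mixing (Davydov, 1973). The use of Sperner theory for anti-concentration goes back to Erdős (1945), and Aizenman et al. (2009) apply it to monotone functions of independent variables. Rao (2019) treats sums along Markov chains with a spectral gap by Fourier methods. Here we need a nonlinear function of a slowly mixing sample.

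Section 2 presents the lower bounds, Section 3 the examples, and Section 4 some closing remarks. Proofs are collected in the Appendix.

## 2 Method and asymptotic results

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, with distribution function $F$ and non-increasing density $f$ on $[0,\infty)$. Write $N_n=\sum_{t=1}^n\delta_{X_t}$, and let $F_n$ be the empirical distribution function. The Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant of $F_n$. For $x>0$,

$$\hat f_n(x)=\inf_{0\le u<x}\ \sup_{v\ge x}\ \frac{N_n(u,v]}{n(v-u)}.\tag{2.1}$$

Let $(U_n,V_n]$ be the maximal interval containing $x$ on which $\hat f_n$ is constant. We call it the *step* at $x$, and denote its length by $L_n(x)$. If $\hat f_n(x)>0$, the majorant touches $F_n$ at both ends of the step. Hence

$$\frac{N_n(U_n,v]}{n(v-U_n)}\le \hat f_n(x)\le\frac{N_n(u,V_n]}{n(V_n-u)}\qquad(v>U_n,\ 0\le u<V_n).\tag{2.2}$$

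The benchmark is the following result of Prakasa Rao (1969); see also Groeneboom (1985).

**Lemma 2.1** *If the $X_t$ are independent, $x>0$ and $f'(x)<0$, then*

$$n^{1/3}\,|f(x)f'(x)/2|^{-1/3}\,(\hat f_n(x)-f(x))\xrightarrow{L}2Z,$$

*where $Z$ maximizes $W(u)-u^2$ for a standard two-sided Brownian motion $W$.*

### 2.1 A lower bound for each stationary process

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$. Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le 0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Total variation distance, written $\|\cdot\|$, is the supremum over events, so $\alpha(k)\le\beta(k)$.

We use two conditions, the first relative to an open interval $J\subset(0,\infty)$:

$$\text{on }J\times J,\text{ the laws of }(X_0,X_k),\ k\ge1,\text{ have densities bounded by one constant;}\tag{2.3}$$

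$$\beta(k)=O(k^{-\delta})\quad\text{for some }\delta>0.\tag{2.4}$$

The value of $\delta$ will not enter any rate of estimation. Time reversibility is not required.

Our plan is to show that an accurate estimate needs a long step, and then that the step cannot be too long. The first part depends on an anti-concentration inequality. A *configuration* in a set $S$ means a finite sum of unit point masses in $S$.

**Lemma 2.2** *Let $A\subset S$ be intervals and $p=P(X_0\in S)$. Suppose that, for some $D\ge1$ and $\delta>0$, and all $k\ge1$,*

$$0<p\le n^{-1/D},\quad P(X_0\in A)\ge p/D,\quad P(X_0\in A,X_k\in A)\le Dp^2,\quad\beta(k)\le Dk^{-\delta}.$$

*Let $T$ be a measurable real function of configurations in $S$ such that $T(\omega+\omega')\ge T(\omega)+1$ whenever $\omega'(A)\ge1$. Then, for $t\ge0$,*

$$\sup_zP\big(|T(N_n|_S)-z|\le t\big)\le C\Big\{\Big(\frac{1+t}{\sqrt{np}}\Big)^{1/3}+p^{c}\Big\},$$

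*where $C,c>0$ depend only on $D$ and $\delta$.*

So $T$ fluctuates on at least the Poisson scale $\sqrt{np}$. We apply this to localized versions of (2.1).

**Lemma 2.3** *Assume (2.3) and (2.4). Let $I\subset J$ be a compact interval, possibly one point, on which $f'<0$. Let $0<\lambda_n\to0$ and $0<H_n=O(n^{-\kappa})$ for some $\kappa>0$. Then*

$$\sup_{x\in I}P\big(|\hat f_n(x)-f(x)|\le\lambda_n,\ L_n(x)\le H_n\big)\le C(n\lambda_n^2H_n)^{1/6}+o(1),$$

*where $C$ depends only on the process, $I$ and $\kappa$.*

The second part uses only the strong mixing coefficients. Put $h_n=n^{2\gamma(a)-1}$. Thus $h_n=n^{-a/(2a+2)}$ for $a<2$, and $h_n=n^{-1/3}$ for $a\ge2$.

**Lemma 2.4** *Assume (2.3), and let $x\in J$ with $f'(x)<0$.*

*1) If $\alpha(k)=O(k^{-a})$ for some $a>0$, and $\lambda_n\le h_n$, then*

$$\lim_{K\to\infty}\limsup_{n\to\infty}P\big(|\hat f_n(x)-f(x)|\le\lambda_n,\ L_n(x)>Kh_n\big)=0.$$

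*2) If $\alpha(k)=o(1/k)$ and $\lambda_n=o(n^{-1/4})$, then the same probability, with $h_n=n^{-1/4}$, tends to zero for every $K>0$.*

Take $\lambda_n=\eta n^{-\gamma(a)}$ and $H_n=Kh_n$, so that $n\lambda_n^2H_n=K\eta^2$. Add the bounds of Lemmas 2.3 and 2.4, let $\eta\to0$, and then let $K\to\infty$. This proves the first part of the next theorem. For the second part, a summable non-increasing sequence is $o(1/k)$. We may therefore take $a=1$, keep any $\eta$ fixed, and let $K\to0$.

**Theorem 1** *Assume (2.3) and (2.4), and let $x\in J$ with $f'(x)<0$.*

*1) If $\alpha(k)=O(k^{-a})$ for some $a>0$, then*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\big(|\hat f_n(x)-f(x)|\le\eta\, n^{-\gamma(a)}\big)=0.$$

*2) If $\sum_k\alpha(k)<\infty$, then $n^{3/8}|\hat f_n(x)-f(x)|\to\infty$ in probability.*

In particular, a faster rate is impossible even along a subsequence of sample sizes.

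### 2.2 The set of points at which the rate improves

In regular parametric models, superefficiency is confined to a Lebesgue null set (Le Cam, 1953). Here the exceptional set is much smaller. Accurate estimates at three nearby points must take three different values. The step at the middle point is then short, which Lemma 2.3 makes unlikely.

**Theorem 2** *Assume (2.3) and (2.4). Let $I\subset J$ be a compact interval of positive length on which $f'$ is continuous and negative. Then*

*1) the set of $x\in I$ at which $\hat f_n(x)-f(x)=o_P(n^{-1/3})$ has Hausdorff dimension zero;*

*2)* $\displaystyle\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\Big(\int_I|\hat f_n-f|\le\eta\, n^{-1/3}\Big)=0.$

## 3 Density estimation for a regime switching process

For $a\ge2$, independent observations attain the bound of Theorem 1, by Lemma 2.1. Now fix $0<a<2$, any non-increasing density $f$, and a point $x>0$ with $f'(x)<0$. Write

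$$\gamma=\gamma(a),\qquad b=\frac{2\gamma}{1-\gamma}=\frac{2a+4}{3a+2}.$$

Then $1<b<2$ and $ab<2$.

The process has two kinds of regimes. To the left of $x$, the excess $f-f(x)$ is supplied by rare long regimes. Those nearest $x$ have usually not occurred by time $n$, so the sample sees the constant density $f(x)$ over a distance of order $h_n$. To the right of $x$, more frequent regimes create a peak in the empirical process. The concave majorant then joins this peak to the flat stretch, with slope very close to $f(x)$.

**The component densities.** Choose $\rho\in(0,x/2)$ such that $f(x+2\rho)>0$ and $|f(y)-f(x)|\asymp|y-x|$ for $|y-x|\le\rho$. Let $\psi$ be a smooth density supported in $[x+\rho,x+2\rho]$, and choose $w>0$ with $2w\psi\le f$. Put $d_j=2^{-j}$ for $j\ge j_0$, where $j_0$ is large. Let $\chi$ be smooth and non-increasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Define

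$$\varphi_j(y)=(f(y)-f(x))\Big\{\chi\Big(\frac{x-y}{d_j}\Big)-\chi\Big(\frac{x-y}{d_{j+1}}\Big)\Big\},\qquad\pi_j=\int\varphi_j,\qquad g_j^-=\varphi_j/\pi_j.$$

Then $\pi_j\asymp d_j^2$, and $g_j^-$ is a density on $[x-2d_j,x-d_j/2]$ bounded by $C/d_j$. By telescoping,

$$\sum_j\varphi_j\le f-f(x)\ \text{ on }(0,x),\quad\text{with equality on }[x-d_{j_0},x).\tag{3.1}$$

Let $g_j^+$ be a smooth density supported in $[x+d_j,x+2d_j]$ and bounded by $C/d_j$.

**The switches.** Set

$$p_j^-=\frac{\pi_j}{w-\sum_{i>j}\pi_i},\quad\tau_j^-=\lceil d_j^{-2/a}\rceil,\qquad p_j^+=d_j^{ab},\quad\tau_j^+=\lceil d_j^{-b}\rceil,\qquad w_j=d_j^{1-ab/2}.$$

We take $j_0$ so large that $2d_{j_0}<\rho$, $0<p_j^\pm\le1/2$ and $\sum_jw_j\le w$. There are two versions of the process, one with spacings $s_j=1$ and one with $s_j=j$.

Let $\zeta_{j,t}^\pm$ be independent Bernoulli variables with means $r_j^\pm=1-(1-p_j^\pm)^{1/\tau_j^\pm}\le2p_j^\pm/\tau_j^\pm$. Define

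$$\xi_{j,t}^\pm=\max_{0\le i<\tau_j^\pm}\zeta^\pm_{j,\,t-is_j},\qquad I_{j,t}=\xi_{j,t}^-\prod_{i>j}(1-\xi_{i,t}^-).$$

Then $E\xi_{j,t}^\pm=p_j^\pm$, and a telescoping product gives $EI_{j,t}=\pi_j/w$. Given all the switches, let the $X_t$ be independent with densities

$$f^{(t)}=f+\sum_j(wI_{j,t}-\pi_j)(g_j^--\psi)+\sum_jw_j(\xi_{j,t}^+-p_j^+)(g_j^+-\psi).\tag{3.2}$$

**Lemma 3.1** *For large $j_0$, (3.2) defines a time reversible stationary process with marginal density $f$, satisfying (2.3) near $x$. If $s_j=1$, then $\beta(k)=O(k^{-a})$. If $s_j=j$, then $\beta(k)=O(k^{-a}(\log k)^{1+a})$, and every bivariate density is continuously differentiable provided $f$ is.*

To measure the peak on the right, define

$$Y_n(y)=n\{F_n(y)-F_n(x)-f(x)(y-x)\},\qquad \Pi_n=\sup_{v\ge x}Y_n(v).$$

**Lemma 3.2** *In both versions, $\lim_{\eta\downarrow0}\liminf_{n\to\infty} P(\eta<n^{-\gamma}\Pi_n<1/\eta)=1$.*

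These two lemmas lead to the counterpart of Theorem 1.

**Theorem 3** *Let $f$ be a non-increasing density on $[0,\infty)$, let $x>0$ with $f'(x)<0$, and let $0<a<2$. There is a time reversible stationary process with marginal density $f$, satisfying (2.3) near $x$ and $\beta(k)=O(k^{-a})$, for which*

$$\hat f_n(x)-f(x)=O_P\big(n^{-(a+2)/(4a+4)}\big).\tag{3.3}$$

*If $f$ is continuously differentiable, all bivariate densities can be made so as well, with the mixing rate replaced by $O(k^{-a}(\log k)^{1+a})$.*

The process does not depend on $n$. For the first version, Theorem 1 shows that (3.3) is the exact order. As $a$ ranges over $(1,2)$, the mixing coefficients are summable and the exponent ranges over $(1/3,3/8)$.

For such $a$ and smooth $f$, the second version satisfies every hypothesis of Theorem 2 of Jeng and Mykland (2008), together with the smoothness assumed in their Lemma 2.2. Yet $n^{1/3}(\hat f_n(x)-f(x))\to0$ in probability, so that theorem is false as stated. Its proof uses more than summability: their Section 5.1 bounds a difference of conditional and unconditional probabilities by $\alpha(k-1)$, and their Section 5.2 assumes $\alpha(k)=O(k^{-2})$.

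## 4 Conclusion

Under (2.3) and (2.4), the fastest pointwise rate of the Grenander estimator compatible with $\alpha(k)=O(k^{-a})$ and $f'(x)<0$ is $n^{-\gamma(a)}$. Summable coefficients permit rates arbitrarily close to $n^{-3/8}$, but not that rate. In the setting of Theorem 2, any gain occurs on a set of dimension zero, and the integrated error remains at least of order $n^{-1/3}$.

Our lower bounds use (2.3) and (2.4), which do not follow from the hypotheses of Jeng and Mykland. Condition (2.4) enters only through Lemma 2.2. We do not know whether Theorem 1 holds without it.

## 5 Appendix

The constants $c,C>0$ may change from line to line.

### 5.1 Proof of Lemma 2.2

For configurations in $S$, write $\omega\prec\omega'$ if $\omega'-\omega$ is a configuration with a point in $A$. This relation is transitive and is preserved by adding a configuration to both sides. An *$m$-chain* is a sequence $\omega_1\prec\dots\prec\omega_m$. An *$m$-chain measure* is a mixture, with finite mixing measure, of uniform distributions on $m$-chains.

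For a probability law $\mu$, let $\theta_m(\mu)$ be the supremum of the masses of the $m$-chain measures dominated by $\mu$. Convolution with a probability law does not decrease $\theta_m$. Since $T$ increases by at least one at each step of a chain,

$$\mu(|T-z|\le t)\le1-\theta_m(\mu)+(2t+1)/m.\tag{5.1}$$

*Perturbation.* For probability laws $\mu,\mu'$ and positive integers $m,r$,

$$\theta_r(\mu')\ge\theta_m(\mu)-\|\mu-\mu'\|-r/m.\tag{5.2}$$

Indeed, let $\sigma\le\mu$ be an $m$-chain measure. Write $\sigma\wedge\mu'=g\sigma$ with $0\le g\le1$. Passing from $\sigma$ to $g\sigma$ loses mass at most $\|\mu-\mu'\|$. In each chain, retain each element $\omega$ independently with probability $g(\omega)$; the retained elements represent $g\sigma$. Cut them into consecutive groups of $r$, discarding fewer than $r$ elements. The groups are $r$-chains, and the further loss of mass is at most $r/m$.

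*Convolution.* If $m\ge2$ and $\theta_m(\mu)\ge\theta>0$, then

$$\theta_r(\mu^{*K})\ge1-e^{-\theta K/16}-\frac{Cr}{m\sqrt{\theta K}}.\tag{5.3}$$

To see this, split $\mu$ into an $m$-chain measure of mass $\theta/2$ and a remainder. Among $K$ independent draws, let $k$ come from the chain measure. By Chernoff's bound, $k\ge\theta K/4$ outside an event of probability $e^{-\theta K/16}$. Condition on which draws these are, on their chains, and on the values of the other draws. The sum is then the image of the uniform law on $\{1,\dots,m\}^k$ under a map that preserves strict order.

By de Bruijn et al. (1951), this product can be partitioned into as many chains as there are elements in its largest level of constant coordinate sum. That number is at most $Cm^{k-1}/\sqrt k$ (see Mattner and Roos, 2008). Cutting each chain into groups of $r$ discards a fraction at most $Cr/(m\sqrt k)$. This proves (5.3).

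*Mixing.* Let $\mu_l$ be the law of $N_l|_S$. Consider two adjacent blocks of observations. Deleting up to $k$ observations at the end of the first changes its configuration with probability at most $kp$. Thus $\|\mu_{l+l'}-\mu_l*\mu_{l'}\|\le\beta(k)+2kp$. With $k=\lceil p^{-1/(1+\delta)}\rceil$, this is at most

$$\epsilon:=(D+4)p^{\delta/(1+\delta)}.$$

Hence $\|\mu_{l'}-\mu_l^{*K}*\mu_{l'-Kl}\|\le K\epsilon$ for $l'\ge Kl$.

Put $\theta=1/(4D^3)$. Apply (5.3) with chain length $\lceil(rm\sqrt K)^{1/2}\rceil$ in place of $r$, and then apply (5.2). Whenever $m\ge2$, $\theta_m(\mu_l)\ge\theta$ and $l'\ge Kl$, we obtain

$$\theta_r(\mu_{l'})\ge1-K\epsilon-e^{-cK}-C\Big(\frac r{m\sqrt K}\Big)^{1/2}.\tag{5.4}$$

*Iteration.* We may suppose that $p$ is small and $np$ is large, since otherwise the lemma is trivial. Let $n_0=\lfloor1/(2D^2p)\rfloor$. Then $P(N_{n_0}(S)=0)\ge1/2$, and Bonferroni's inequality gives

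$$P(N_{n_0}(A)\ge1)\ge n_0p/D-Dn_0^2p^2/2\ge3/(16D^3).$$

Pairing the empty configuration with those that meet $A$ shows that $\theta_2(\mu_{n_0})\ge\theta$.

Set $M=n/n_0\asymp np$, $\Lambda=\lceil\log M/\log\epsilon^{-1/2}\rceil$ and $K=\lfloor M^{1/\Lambda}\rfloor$. Because $M\le n\le p^{-D}$, the integer $\Lambda$ is bounded in terms of $D$ and $\delta$. Also

$$\tfrac12\min(M,\epsilon^{-1/4})\le K\le\epsilon^{-1/2},\qquad 2^{-\Lambda}M\le K^\Lambda\le M.$$

In particular, $K$ is large and $K\epsilon$ is small. Let $m_j=2\lfloor c_1\sqrt K\rfloor^j$ with $c_1$ a small constant. Induction using (5.4) gives $\theta_{m_j}(\mu_{n_0K^j})\ge\theta$ for all $j<\Lambda$. Since $m_{\Lambda-1}\sqrt K\ge c\sqrt{np}$, one more application gives

$$\theta_r(\mu_n)\ge1-\sqrt\epsilon-e^{-cK}-C(r/\sqrt{np})^{1/2}.$$

Here $e^{-cK}\le C\{(np)^{-1}+\epsilon^{1/4}\}$. The lemma follows from (5.1) with chain length $r=\lceil(1+t)^{2/3}(np)^{1/6}\rceil$. ∎

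### 5.2 Proof of Lemma 2.3

On a neighborhood of $I$, the density is bounded above and away from zero. All bounds below are uniform in $x\in I$, for large $n$. Work on the event in the lemma, and put $R=\max(x-U_n,V_n-x)\le H_n$ and $M=\lambda_n^{-1/4}$.

Suppose first that $R\le M/n$. Then $U_n$ and $V_n$ are distinct observations in $J$, and $\hat f_n(x)=j/\{n(V_n-U_n)\}$ for an integer $1\le j\le CM$. Therefore

$$|U_n-x|\le M/n,\qquad\Big|V_n-U_n-\frac j{nf(x)}\Big|\le\frac{CM\lambda_n}n.$$

The pairs satisfying this for some such $j$ form a set of area at most $CM^3\lambda_n/n^2$. By (2.3) and a union bound over pairs of observations, this case has probability at most $CM^3\lambda_n=o(1)$.

Otherwise $\ell/2<R\le\ell$ for some $\ell=2^iM/n<2H_n$ with $i\ge1$. Let $S=[x-\ell,x+\ell]$. If $x-U_n>\ell/2$, take $A=(x-\ell/2,x]$ and

$$T(\omega)=2\ell\inf_{x-\ell\le u<x-\ell/2}\ \sup_{x\le v\le x+\ell}\frac{\omega(u,v]}{v-u}.$$

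If instead $V_n-x>\ell/2$, take $A=(x,x+\ell/2]$ and use the ranges $x-\ell\le u<x$ and $x+\ell/2<v\le x+\ell$.

In each case the ranges contain $U_n$ and $V_n$, so (2.2) gives $T(N_n|_S)=2n\ell\hat f_n(x)$. Every interval $(u,v]$ in the definition of $T$ contains $A$ and has length at most $2\ell$. Thus $T$ has the property required in Lemma 2.2. The other hypotheses hold with $p\asymp\ell$ and a fixed $D>1/\kappa$. Taking $z=2n\ell f(x)$ and $t=2n\ell\lambda_n$ bounds the probability of either case by

$$C\{(n\lambda_n^2\ell)^{1/6}+(n\ell)^{-1/6}+\ell^c\}.$$

The sum over $\ell$ is at most $C\{(n\lambda_n^2H_n)^{1/6}+M^{-1/6}+H_n^c\}$, as required. ∎

### 5.3 Proof of Lemma 2.4

Write $\nu_n(Q)=N_n(Q)/n-\int_Qf$. Let $\Omega_n(d)$ be the supremum of $|\nu_n(u,v]|$ over $x-d\le u<v\le x+d$. Choose $d_0<1/4$ and $c_0>0$ such that $[x-2d_0,x+2d_0]\subset J$ and

$$|f(y)-f(x)|\ge c_0\min(|y-x|,d_0)\qquad(y>0).$$

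On the event in the lemma, $R=\max(x-U_n,V_n-x)>Kh_n/2$. Use (2.2) with $u=x$ or $v=x$. On the longer of $(U_n,x]$ and $(x,V_n]$ it gives

$$|\nu_n|\ge R\{c_0\min(R,d_0)/2-\lambda_n\}\ge c_0\min(R,d_0)^2/4.$$

The last inequality holds for large $n$, provided $K\ge8/c_0$ in part 1). Mixing implies ergodicity, so $\sup|F_n-F|\to0$ almost surely. Hence the case $R>d_0$ has probability $o(1)$. By Markov's inequality, the probability in the lemma is at most

$$o(1)+C\sum_d d^{-2}E\Omega_n(d),\tag{5.5}$$

where the sum is over $d=2^iKh_n<2d_0$, $i\ge0$.

*Reduction to dyadic cells.* For $0\le j\le\lceil\log_2n\rceil$, divide $(x-d,x+d]$ into $2^j$ cells of width $\ell_j=2^{1-j}d$. Let $\Delta_j$ be the maximum of $(-\nu_n(Q))_+$ over these cells. Any subinterval is a disjoint union of at most two cells from each level and two pieces of length at most $1/n$. So $-\nu_n\le\Delta:=2\sum_j\Delta_j+C/n$ on every subinterval. Taking complements gives $\Omega_n(d)\le3\Delta+\nu_n(x-d,x+d]$, whence

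$$E\Omega_n(d)\le6\sum_jE\Delta_j+C/n.\tag{5.6}$$

*Coupling.* We use Lemma 5.2 of Rio (2017) in the following form. Let $B$ take values in an interval of length $l$, and let $\mathcal A$ be a $\sigma$-field. From $\mathcal A$, $B$ and an independent uniform variable, one can construct a copy $B^*$ of $B$, independent of $\mathcal A$, with $E|B-B^*|\le4l\,\alpha(\mathcal A,\sigma(B))$.

Let $|g|\le1$. Divide the sample into blocks of length $q$, the last possibly shorter, and let $B_i$ be the block sums of $g(X_t)$. Successive coupling gives copies $B_i^*$, independent within each parity of $i$, such that

$$\sum_iE|B_i-B_i^*|\le Cn\alpha(q).\tag{5.7}$$

If $q\ge n$ there is one block, and we take $B_1^*=B_1$. For the indicator of a cell of level $j$, condition (2.3) gives

$$\sum_iEB_i^2\le Cn(\ell_j+q\ell_j^2).\tag{5.8}$$

*The case $a<2$.* We use random signs, a device also taken from Rio (2017). Let $\sigma_Q$ be independent symmetric signs indexed by the cells of level $j$. Jensen's inequality gives $\Delta_j\le E_\sigma|\sum_Q\sigma_Q\nu_n(Q)|$. Apply (5.7) to $g=\sum_Q\sigma_Q1_Q$, and bound the two centered independent sums by their standard deviations. Averaging over the signs and using (5.8),

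$$E\Delta_j\le C\{\sqrt{d/n}+\sqrt{qz}+\alpha(q)\},\qquad z=2^{-j}d^2/n.$$

With $q=\lceil z^{-1/(1+2a)}\rceil$, the last two terms are $O(z^{a/(1+2a)})$. By (5.6),

$$d^{-2}E\Omega_n(d)\le\frac{C\log n}{\sqrt{nd^3}}+C\Big(\frac{h_n}d\Big)^{(2+2a)/(1+2a)}.\tag{5.9}$$

Since $nh_n^3$ is a positive power of $n$, substitution in (5.5) proves part 1) for $a<2$.

If $\alpha(k)=o(1/k)$, fix $\varepsilon>0$ and take $q=\lceil\varepsilon^2z^{-1/3}\rceil$. For large $n$, uniformly in $j$ and $d$, we have $\alpha(q)\le\varepsilon^3/q$. Then (5.9) holds with $a=1$ and with its last term multiplied by $\varepsilon$. This proves part 2).

*The case $a\ge2$.* Suppose $K\ge1$. Put $M=(nd^3)^{1/5}\ge1$ and $q=\lceil M/\ell_j\rceil$, and apply (5.7) to each cell separately. A nonnegative variable $B$ satisfies $Ee^{-s(B-EB)}\le e^{s^2EB^2/2}$ for $s\ge0$. By (5.8), the lower tails of the independent sums are therefore sub-Gaussian with variance factor $CMn\ell_j$. The usual bound for a maximum of $2^j$ such variables, together with the coupling errors, gives

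$$E\Delta_j\le C\Big\{\sqrt{M\ell_j(j+1)/n}+2^j\ell_j^2/M^2\Big\}.$$

Hence $d^{-2}E\Omega_n(d)\le C(nd^3)^{-2/5}$, and (5.5) is at most $o(1)+CK^{-6/5}$. ∎

### 5.4 Proof of Theorem 2

Let $c_0=\min_I|f'|$, and let $G_n$ be the random set of $x\in I$ with $|\hat f_n(x)-f(x)|\le\eta n^{-1/3}$.

1) Fix an integer $R\ge3$. By Lemma 2.3 we can choose $\eta<c_0/2$ so that, for all large $n$,

$$\sup_{x\in I}P(x\in G_n,\ L_n(x)\le Rn^{-1/3})<1/5.\tag{5.10}$$

Let $E_k$ consist of the $x\in I$ with $P(x\in G_n)\ge4/5$ for all $n\ge k$. The set in the theorem is contained in $\bigcup_kE_k$.

For large $n$, the set $E_k$ has no three points $x_1<x_2<x_3$ with both gaps at least $n^{-1/3}$ and $x_3-x_1\le Rn^{-1/3}$. Otherwise all three lie in $G_n$ with probability at least $2/5$. On that event the three estimates are distinct, since $2\eta<c_0$. Thus $L_n(x_2)\le x_3-x_1$, contradicting (5.10).

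The part of $E_k$ in any interval of length $Rn^{-1/3}$ is therefore covered by two intervals of length $n^{-1/3}$, placed at its infimum and its supremum. Taking $n=R^{3i}$ successively, we cover $E_k$ by $O(2^i)$ intervals of length $R^{-i}$. So $\bigcup_kE_k$ has Hausdorff dimension at most $\log2/\log R$. Let $R\to\infty$.

2) Let $\eta\le1$. By Lemma 2.3 and Fubini's theorem, the part of $G_n$ where $L_n\le n^{-1/3}$ has expected measure at most $C\eta^{1/3}+o(1)$. At most $|I|n^{1/3}+2$ longer steps meet $I$, and each meets $G_n$ in measure at most $2\eta n^{-1/3}/c_0$. Hence $\limsup_nE|G_n|\le C\eta^{1/3}$. If $\int_I|\hat f_n-f|\le\eta|I|n^{-1/3}/2$, then $|G_n|\ge|I|/2$. Markov's inequality completes the proof. ∎

### 5.5 Proof of Lemma 3.1

By (3.1), $f^{(t)}\ge f(x)$ on $(0,x)$. On $[x,x+\rho]$ we have $f^{(t)}\ge f-Cd_{j_0}^{ab/2}$, which is positive for large $j_0$. Further right, $f^{(t)}\ge f-2w\psi\ge0$, because $\sum_jI_{j,t}\le1$. Also $\int f^{(t)}=1$ and $Ef^{(t)}=f$. The switch sequences are independent, stationary and time reversible, so $(X_t)$ is stationary and time reversible.

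The density of $(X_0,X_k)$ is $Ef^{(0)}(y)f^{(k)}(z)$. At each point only boundedly many of the $g_j^\pm$ are nonzero, and

$$E(wI_{j,0}g_j^-)^2\le Cw\pi_j/d_j^2\le C,\qquad E(w_j\xi_{j,0}^+g_j^+)^2\le Cw_j^2p_j^+/d_j^2=C.$$

So $Ef^{(0)}(y)^2$ is bounded near $x$, and the Cauchy–Schwarz inequality gives (2.3).

Generate each $X_t$ from $f^{(t)}$ using its own uniform variable. A variable $\zeta_{j,u}^\pm$ can affect both a time $t\le0$ and a time $t\ge k$ only if $s_j\tau_j^\pm>k$. Each switch sequence has at most $s_j\tau_j^\pm$ such variables. Setting all of them to zero makes the past and the future independent. Comparing the joint law and the two marginal laws with their modified versions gives

$$\beta(k)\le3\sum_{j,\pm:\ s_j\tau_j^\pm>k}s_j\tau_j^\pm r_j^\pm\le C\sum_{j,\pm:\ s_j\tau_j^\pm>k}s_j^{1+a}(s_j\tau_j^\pm)^{-a}.$$

Here we used $p_j^\pm\le C(\tau_j^\pm)^{-a}$. For each sign, the sum is at most a constant times its first term, whose index is $O(\log k)$. Both mixing rates follow.

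Finally let $s_j=j$. For $j>k$, the times $0$ and $k$ lie in different residue classes modulo $s_j$. So $I_{j,0}$ and $\xi_{j,0}^+$ are independent of all switches at time $k$, and likewise with the two times exchanged. On expanding (3.2), the bivariate density is $f(y)f(z)$ plus a finite linear combination of products $(g_i^\pm-\psi)(y)(g_j^\pm-\psi)(z)$, with $i,j\le k$. It is continuously differentiable if $f$ is. ∎

### 5.6 Proof of Lemma 3.2

Let $M_n(Q)=N_n(Q)-\sum_{t=1}^n\int_Qf^{(t)}$. Given the switches, this is a sum of independent centered terms. Symmetrize, order the observations, and apply Doob's inequality to the resulting sums of signs. This gives, for every $d>0$,

$$E\sup_{x\le v\le x+d}M_n(x,v]^2+E\sup_{x-d\le u<x}M_n(u,x]^2\le C\,EN_n[x-d,x+d]\le Cnd.\tag{5.11}$$

For $x\le v\le x+\rho$,

$$Y_n(v)=M_n(x,v]+\sum_jD_j\int_x^vg_j^+-n\int_x^v(f(x)-f),\qquad D_j=w_j\sum_{t=1}^n(\xi_{j,t}^+-p_j^+).\tag{5.12}$$

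The $D_j$ are independent and centered. Dropping the indices $j$ and $+$, the covariance of the switch at lag $is$, for $0\le i<\tau$, is

$$(1-r)^{\tau+i}\{1-(1-r)^{\tau-i}\}\in\big[\,p(1-i/\tau)/4,\ p\,\big].$$

At all other positive lags it is zero. Put $\vartheta=1-b/2\in(0,1/2)$. It follows that

$$\operatorname{Var}D_j\le Cnd_j^{2\vartheta}\ \text{ always},\qquad\operatorname{Var}D_j\ge cnd_j^{2\vartheta}\ \text{ if }n\ge2s_j\tau_j^+.\tag{5.13}$$

Let $e_n=n^{-1/(2+b)}$. Then $ne_n^2=\sqrt n\,e_n^\vartheta=n^\gamma$.

*Upper bound.* By (5.11) and (5.13), the supremum over $x\le v\le x+\min(d,\rho)$ of the absolute value of the random terms in (5.12) has mean at most $Cn^\gamma(d/e_n)^\vartheta$. The term subtracted in (5.12) is at least $cn^\gamma((v-x)/e_n)^2$. Dividing the range at the points $x+2^ie_n$ gives

$$P\Big(\sup_{x\le v\le x+\rho}Y_n(v)>Kn^\gamma\Big)\le\frac CK+\sum_{i\ge1}\frac{C2^{i\vartheta}}{K+c4^i},$$

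which tends to zero as $K\to\infty$. Since $\sup|F_n-F|\to0$, with probability tending to one $Y_n<0$ throughout $(x+\rho,\infty)$.

*Lower bound.* Choose $j_n$ with $e_n/2<d_{j_n}\le e_n$. We have $\sqrt{ne_n}=o(n^\gamma)$. So for each fixed $l\ge0$, (5.11) and (5.12) give

$$n^{-\gamma}Y_n(x+2d_{j_n+l})\ge n^{-\gamma}\sum_{i\ge l}D_{j_n+i}-C4^{-l}+o_P(1).\tag{5.14}$$

For centered $m$-dependent variables $\eta_t$ whose sum has variance one, the Kolmogorov distance from the sum to $N(0,1)$ is at most $C(m+1)^2\sum_tE|\eta_t|^3$ (Chen and Shao, 2004, Theorem 2.6). Apply this to the standardized $D_{j_n+i}$, with $i$ fixed and $m=s\tau=o(n)$. The bound is

$$C(s\tau)^2\frac{np}{(np\tau)^{3/2}}=Cs^2\sqrt{\frac\tau{np}}=O\big((\log n)^2e_n^{1-ab/2}\big)\to0.$$

By (5.13), every subsequence has a further subsequence along which the sums in (5.14) converge jointly, for any finite set of $l$, to

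$$\Gamma_l=\sum_{i\ge l}\sigma_iZ_i.$$

Here the $Z_i$ are independent standard normal variables and $\sigma_i\asymp2^{-i\vartheta}$. The upper bound in (5.13) controls the tails of the series.

The probabilities $P(\Gamma_l>2^{-l\vartheta})$ are bounded away from zero. Hence, with positive probability, $\Gamma_l>2^{-l\vartheta}$ for infinitely many $l$. This is a tail event of $(Z_i)$, so it has probability one. Consequently $\sup_l(\Gamma_l-C4^{-l})>0$ almost surely. As the first subsequence was arbitrary, (5.14) yields $\lim_{\eta\downarrow0}\limsup_nP(\Pi_n\le\eta n^\gamma)=0$. ∎

### 5.7 Proof of Theorem 3

By Lemma 3.1, only (3.3) remains to be proved. Recall that $nh_n=n^{2\gamma}$. From (2.1),

$$\hat f_n(x)-f(x)=\inf_{0\le u<x}\ \sup_{v\ge x}\frac{Y_n(v)-Y_n(u)}{n(v-u)}.\tag{5.15}$$

Fix $\eta\in(0,1)$.

*Deviations above.* Choose $i$ with $\eta h_n/2<d_i\le\eta h_n$. The probability that $\xi_{j,t}^-=1$ for some $j\ge i$ and $1\le t\le n$ is at most

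$$\sum_{j\ge i}(n+s_j\tau_j^-)r_j^-\le Cnd_i^{2+2/a}+o(1)\le C\eta^{2+2/a}+o(1).$$

Outside this event, (3.1) shows that $f^{(t)}=f(x)$ on $(x-d_i,x)$ for every $1\le t\le n$. Then $Y_n(x-d_i)=-M_n(x-d_i,x]$. Taking $u=x-d_i$ in (5.15),

$$\hat f_n(x)-f(x)\le\frac{2\big(\Pi_n+|M_n(x-d_i,x]|\big)}{\eta\, n^{2\gamma}}.$$

The numerator is $O_P(n^\gamma)$, by Lemma 3.2 and (5.11). Since $\eta$ is arbitrary, the positive part of the error is $O_P(n^{-\gamma})$.

*Deviations below.* Since $f^{(t)}\ge f(x)$ on $(0,x)$, we have $Y_n(u)\le|M_n(u,x]|$ for $0\le u<x$. Apply (5.11) at the distances $2^lh_n/K$, $l\ge0$. This gives

$$P\big(Y_n(u)>\eta n^\gamma+Kn^{1-\gamma}(x-u)\text{ for some }0\le u<x\big)\le\frac C{K\eta^2}+\sum_{l\ge0}\frac{C2^l}{K4^l}\le\frac C{K\eta^2}.$$

Suppose that this event does not occur and that $\Pi_n>\eta n^\gamma$. Choose $v\ge x$ with $Y_n(v)>\eta n^\gamma$. For this $v$ and every $u$, the ratio in (5.15) is at least $-Kn^{-\gamma}$. Therefore

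$$P\big(\hat f_n(x)-f(x)<-Kn^{-\gamma}\big)\le P(\Pi_n\le\eta n^\gamma)+\frac C{K\eta^2}.$$

Let $n\to\infty$, then $K\to\infty$, and then $\eta\to0$. Lemma 3.2 completes the proof. ∎
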